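# On Evolvability with Unbounded Precision: Hitchhiking, PAC Learning, and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diochnos and Turán introduced an unbounded-precision version of Valiant's model of evolution, in which fitness is compared exactly and never decreases. They showed that monotone conjunctions evolve in this model over product distributions. We ask what else does. A class is shown to be evolvable over all distributions if and only if it is PAC learnable. This holds with deterministic Boolean hypotheses and from every initial hypothesis. Fitness values accurate to $2^{-n}/\mathrm{poly}(n,1/\varepsilon)$ already suffice, and for parities this precision is necessary up to polynomial factors. We also characterize, in terms of membership queries, the classes whose targets can be reached exactly. It follows that covariance evolves general conjunctions exactly over product distributions, while no algorithm using correlation does.

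**Key words:** learning, evolution, precision.

## 1 Introduction

In Valiant's model of evolvability [15], a hypothesis approaches an unknown target through mutation and selection. Selection has only one number to go by for each mutant, an estimate of its correlation with the target. Differences below an inverse polynomial tolerance are ignored.

The model is much weaker than PAC learning. Valiant showed that it can be simulated with the statistical queries of Kearns [12], so parities are not evolvable. Feldman [6] proved it equivalent to learning with correlational statistical queries, and deduced that decision lists and halfspaces are not evolvable over all distributions. He later proved the same for monotone conjunctions [8]. Real-valued hypotheses with quadratic loss give the full power of statistical queries, and no more [7].

When started from an arbitrary hypothesis, these general simulations rely on losses of fitness. Kanade, Valiant and Vaughan [11] made the losses small. Feldman [8, 9] avoided them, using quadratic loss, for fixed distributions and for halfspaces with a large margin.

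In their study of the swapping algorithm, Diochnos and Turán [4, Definition 6.2] proposed an *unbounded-precision* model. A mutation is beneficial if it increases fitness by any amount, and neutral only if it leaves fitness unchanged. They proved that, with covariance as fitness, the swapping algorithm then finds a monotone conjunction in $O(n^2)$ steps over any product distribution. As far as we know, the power of this model has not been investigated further.

In this paper we ask which classes evolve with unbounded precision. Exact comparisons escape the statistical query lower bounds, but they also take away the losses of fitness used by the simulations. Moreover, the distribution remains unknown and the examples remain hidden.

Theorem 4.6 shows that the classes evolvable over all distributions are exactly the PAC learnable ones. In particular, conjunctions, decision lists, halfspaces and parities evolve from any initial Boolean hypothesis without ever losing fitness. The equivalence persists if fitness is known to $n+O(\log(n/\varepsilon))$ bits. Theorem 5.2 shows that parities need $n-O(\log n)$ bits, whereas the usual orthogonality argument gives only about $n/2$.

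The algorithm of [4] reaches the target itself, so we also consider *exact* evolution. Theorem 6.1 shows that, with correlation, exact evolution over product distributions is equivalent to learning from membership queries and a satisfiability oracle. Theorem 7.2 shows that, over distributions of full support, replacing correlation by covariance is worth precisely one positive and one negative example. Thus covariance has an advantage that does not depend on the choice of algorithm.

Several ingredients are borrowed. Storing the state of a computation in the representation is due to Feldman [6]. Isolation by hashing is due to Valiant and Vazirani [16], and sampling a coordinate of a vector from linear measurements is familiar from streaming algorithms [10, 13]. Abbe et al. [1] showed, in a similar spirit, that sufficiently precise gradient descent can extract examples and simulate PAC learning. In [1, 10, 13] the measurements are numerical and can be chosen freely. Here a measurement is a comparison with the current hypothesis, and the loser is discarded, as in elitist black-box optimization [5]. Most of our work goes into overcoming this restriction.

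Section 2 outlines the main algorithm and Section 3 gives the definitions. Section 4 proves the equivalence with PAC learning, and Section 5 proves the lower bound on precision. Exact evolution is treated in Section 6 and covariance in Section 7. Section 8 discusses limitations and open questions.

## 2 An Informal Description of the Hitchhiking Algorithm

A mutation negates the current hypothesis on a set of points, and survives if the error does not increase. We would like to use such mutations to collect labeled examples.

A random set $B$ of suitable density often contains a point $x$ that outweighs the rest of $B$. Flipping $B$ is then beneficial exactly when the hypothesis is wrong on $x$. While it is wrong, flipping half of $B$ reveals one bit of $x$. However, the experiment corrects the hypothesis on $x$, and selection does not allow the error to be restored for the next bit.

We restore it by *hitchhiking*: the deleterious flip is attached to a flip known to be beneficial. This requires a reserve of beneficial flips that have been tested but are not in effect. To obtain one, apply a random flip $A$, and then try to swap it for an independent flip $A'$. If both steps survive, then $A$ has passed the test and is available again. Many such flips together can pay for the deleterious one.

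The errors of the hypothesis may lie only on very light points, and correcting these cannot pay for experiments on heavy points. The algorithm therefore works from light points to heavy ones. After learning the target on points of weight at most $2^{-k-1}$, it can correct many light errors at once. This pays for examples of weight up to $2^{-k}$. Eventually it can make an inverse polynomial improvement, and then it starts again.

## 3 Preliminaries

Let $X=\{0,1\}^n$. Targets and hypotheses map $X$ to $\{-1,1\}$, and targets have descriptions of length polynomial in $n$. For a target $c$ and a distribution $D$, write
$$\mathrm{err}(h;A)=D(\{x\in A:h(x)\ne c(x)\}),\qquad \mathrm{err}(h)=\mathrm{err}(h;X).$$
The two fitness functions are
$$\mathrm{Perf}_D(h,c)=\mathbf E[hc]=1-2\,\mathrm{err}(h),\qquad \mathbf{Cov}[h,c]=\mathbf E[hc]-\mathbf E[h]\mathbf E[c].$$
Until Section 7 we use the first, the correlation. PAC learning means polynomial-time learning over all distributions, with circuits as hypotheses.

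A *representation* $r$ consists of a deterministic Boolean circuit and a memory string that does not affect the function computed. A *mutator* is a randomized algorithm that, in time $\mathrm{poly}(n,1/\varepsilon,|r|)$, lists a neighborhood $N\ni r$ with positive weights. Each neighbor has length at most $|r|+\mathrm{poly}(n,1/\varepsilon)$. With *unbounded precision*, $v$ denotes the exact fitness and
$$\mathrm{Bene}=\{r'\in N:v(r')>v(r)\},\qquad \mathrm{Neut}=\{r'\in N:v(r')=v(r)\}.$$
The other neighbors are deleterious. The next representation is drawn, in proportion to the weights, from Bene if it is nonempty and from Neut otherwise.

With *precision* $\tau>0$, each $v(r')$ is any number within $\tau$ of the fitness, possibly depending on the history. The mutator also specifies a tolerance $t>0$. A neighbor is beneficial if $v(r')\ge v(r)+t$, deleterious if $v(r')<v(r)-t$, and neutral otherwise.

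**Definition 3.1** (Evolvability)**.** A class is *evolvable* over a family of distributions if there are a mutator and a polynomial $g(n,1/\varepsilon)$ with the following property. For every target, every distribution in the family and every initial representation, with probability at least $1-\varepsilon$ the fitness after $g$ generations is within $\varepsilon$ of the fitness of the target. The class is *exactly evolvable* if, with this probability, the hypothesis after $g$ generations equals the target.

It is convenient to describe mutators by programs. The *gain* of $A\subseteq X$ is the decrease in error caused by negating the current hypothesis $h$ on $A$:
$$u(A)=-\sum_{x\in A}D(x)h(x)c(x).$$
The operation $\mathrm{Try}(A)$ with *slack* $\sigma\ge0$ is accepted if $u(A)\ge0$ and rejected if $u(A)<-\sigma$. In between, the outcome may depend arbitrarily on the past. If the call is accepted, $h$ is negated on $A$.

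A *flip program* is a randomized program that always halts in time $\mathrm{poly}(n,1/\varepsilon)$. It may evaluate the hypothesis $h_0$ that was current when its run began. It may also call Try on sets specified by circuits with inputs $x$ and $h_0(x)$. Since it knows which calls were accepted, it can refer to the current hypothesis as well.

**Lemma 3.2** (Simulation)**.** *For every flip program there is a polynomial $T$ such that, for every polynomial $g$, some mutator behaves as follows from every initial representation. Except with probability $\varepsilon$, the first $g$ generations consist of at most $T$ generations that change $h$ only through calls of Try, followed by consecutive runs of the program with fresh random bits. A run takes at most $T$ generations, and a generation makes at most one call. The slack is $0$ with unbounded precision, and $3\tau$ with precision $\tau$.*

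*Proof.* We may assume that the program begins with a coin toss. The memory holds a pointer to the gate computing $h_0$, and the list of coin tosses and outcomes in the present run. The mutator replays the program on this list to find the next toss or call. If the memory is malformed or the program has halted, it begins a new run, with an empty list and the pointer at the output gate.

Let $\eta=\varepsilon/(2g)$. For a toss, the neighbors are the two extensions of the list, with weight $1$ each, and $r$, with weight $\eta$. For $\mathrm{Try}(A)$ there are three neighbors:

- $r_1$, of weight $1$, appends gates performing the flip and records acceptance;
- $r_2$, of weight $\eta$, keeps the circuit and records rejection;
- $r$ itself has weight $\eta^2$.

With precision $\tau$ take $t=3\tau$. In both models, neighbors computing the same function as $r$ are neutral. Declare the call accepted when $r_1$ is not deleterious. The flip changes the performance by $2u(A)$, so this rule has the stated slack. In each generation, selection fails to carry out the intended step with probability at most $2\eta$. ∎

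## 4 PAC Learnable Classes under Arbitrary Distributions

We use the following consequence of boosting.

**Fact 4.1** (Schapire [14])**.** *If a class is PAC learnable, then a randomized algorithm, given a set $S$ of correctly labeled points, finds with probability $1-\delta$ a consistent circuit of size $\mathrm{poly}(n,\log|S|)$, in time $\mathrm{poly}(n,|S|,1/\delta)$.*

Call this algorithm Occam. As $|S|\le2^n$, we may assume that its output always lies in a fixed family $H$ of at most $2^L$ circuits, where $L=\mathrm{poly}(n)$.

Let $\alpha$ be the largest power of $1/2$ satisfying
$$16\alpha(J+2)\le\varepsilon,\qquad\text{where } J=n+\lg(1/\alpha). \tag{1}$$
Then $\alpha\le1/16$, and $1/\alpha$ is polynomially bounded. Divide the points into *layers* by weight:
$$\Lambda_j=\{x:2^{-j-1}<D(x)\le2^{-j}\},\qquad \Lambda_{\ge k}=\{x:D(x)\le2^{-k}\}.$$
Note that $D(\Lambda_{\ge J+1})\le\alpha$. The layers are not known to the algorithm.

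### 4.1 Properties of Random Cells

A *cell of density* $2^{-\ell}$ is the solution set of $\ell$ independent, uniformly random affine equations over $\mathbb F_2$. Each point belongs to it with probability $2^{-\ell}$, and these events are pairwise independent. A point $x$ of positive weight *dominates* a set $B$ if $x\in B$ and $D(B\setminus\{x\})\le D(x)/2$. In this case $|u(B)|\ge D(x)/2$, and $u(B)>0$ exactly when $h(x)\ne c(x)$.

**Lemma 4.2** (Isolation)**.** *Let $E\subseteq\Lambda_j$. A cell $Q$ of density $2^{-j-3}$ is dominated by a point of $E$ with probability at least $D(E)/16$.*

*Proof.* Let $x\in E$. Given $x\in Q$, the expectation of $D(Q\setminus\{x\})$ is at most $2^{-j-3}<D(x)/4$. By Markov's inequality, $x$ dominates $Q$ with unconditional probability at least $2^{-j-4}$. These events are disjoint, and $|E|\ge2^jD(E)$. ∎

The algorithm maintains a set $Z$ of used points, outside which $h=h_0$. Write $u_0$ for the gain with respect to $h_0$. For $k\ge0$ and a circuit $f$, a *$(k,f)$-ticket* is one of the following random sets, chosen by a fair coin:

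- a *plain* ticket $Q\setminus Z$, where $Q$ is a cell of density $2^{-k-3}$;
- a *guided* ticket $(Q\cap\{f\ne h_0\})\setminus Z$, where $Q$ is a cell of density $\alpha2^{-k}$.

The pair $(k,f)$ is *ready* if at least one of the following holds:
$$\text{(a) }\ \mathrm{err}(h_0;\Lambda_k)\ge16\alpha,\qquad \text{(b) }\ \mathrm{err}(h_0;\Lambda_{\ge k+1})\ge\mathrm{err}(f;\Lambda_{\ge k+1})+8\alpha.$$

**Lemma 4.3** (Gain of a Ticket)**.** *If $(k,f)$ is ready and $D(Z)\le4\alpha$, then a $(k,f)$-ticket $A$ satisfies $u_0(A)\ge\alpha^22^{-k}$ with probability at least $\alpha^3/2$.*

*Proof.* It suffices to obtain probability $\alpha^3$ for one of the two kinds of ticket.

In case (a), apply Lemma 4.2 to the errors of $h_0$ in $\Lambda_k\setminus Z$. With probability at least $12\alpha/16$, one of them dominates a plain ticket, whose gain then exceeds $2^{-k-2}$.

In case (b), consider a guided ticket $A$ with cell $Q$, and put $\rho=\alpha2^{-k}$. Call the points of $\Lambda_{\ge k+1}$ light and the others heavy. There are at most $2^{k+1}$ heavy points. Let $Y=u_0(A\cap\Lambda_{\ge k+1})$. Let $Y'=Y$ if $Q$ contains no heavy point, and $Y'=0$ otherwise. By (b),
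$$\mathbf E[Y]\ge\rho(8\alpha-D(Z))\ge4\alpha\rho.$$
Pairwise independence gives
$$\mathbf E|Y-Y'|\le\sum_{x\text{ light}}\ \sum_{y\text{ heavy}}D(x)\rho^2\le2\alpha\rho,\qquad \mathbf E[Y^2]\le\rho2^{-k-1}+\rho^2\le\rho2^{-k}.$$
Let $p=\Pr[Y'\ge\alpha\rho]$. By the Cauchy–Schwarz inequality,
$$2\alpha\rho\le\mathbf E[Y']\le\alpha\rho+\sqrt{p\rho2^{-k}},$$
so $p\ge\alpha^3$. When $Y'\ge\alpha\rho$, the cell has no heavy point, and hence $u_0(A)=Y'\ge\alpha^22^{-k}$. ∎

### 4.2 Evolving a PAC Learnable Class

The flip program Improve is given in Algorithm 1. Its parameters are
$$K=n\alpha^{-10},\quad m=(L+J+3)\alpha^{-2},\quad M=(J+1)^2m(2nK+1),\quad k_0=\lceil\lg(8M/\alpha^2)\rceil.$$
The main loop draws at most $M$ cells, and $2^{k_0}$ is polynomially bounded. We assume that
$$\sigma\le2^{-J-2}/K. \tag{2}$$

**Algorithm 1: The Hitchhiking Algorithm**

**Improve**

1. Set $S\leftarrow\emptyset$ and $Z\leftarrow\emptyset$, and let $f$ be any member of $H$.
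2. For $k=J,J-1,\dots,k_0$, perform *stage* $k$ (there are no stages if $k_0>J$):
   - for each $j=k,\dots,J$, call $\mathrm{Probe}(k,j,f)$ $m$ times;
   - set $f\leftarrow\mathrm{Occam}(S)$, with $\delta=1/(8(J+1))$.
3. Choose $k\in\{0,\dots,k_0-1\}$, each value with probability at least $1/(2k_0)$. Draw a $(k,f)$-ticket $A$ and call $\mathrm{Try}(A)$.

**Probe**$(k,j,f)$

1. Draw a cell $Q$ of density $2^{-j-3}$. Set $B\leftarrow Q\setminus Z$ and $Z\leftarrow Z\cup Q$. Call $\mathrm{Try}(B)$.
2. For $i=1,\dots,n$:
   - call $\mathrm{Force}(B,k,f)$;
   - call $\mathrm{Try}(\{y\in B:y_i=1\})$;
   - call $\mathrm{Try}(B)$, and set $z_i\leftarrow0$ if it is accepted and $z_i\leftarrow1$ otherwise.
3. If $z\in B$, call $\mathrm{Try}(\{z\})$. If this call is rejected, add $(z,h(z))$ to $S$.

**Force**$(B,k,f)$

1. Set $R\leftarrow\emptyset$.
2. Perform $K$ *rounds*:
   - draw independent $(k,f)$-tickets $A,A'$, and then add both of their cells to $Z$;
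   - call $\mathrm{Try}(A)$ and, if it is accepted, call $\mathrm{Try}(A\triangle A')$;
   - if both calls are accepted, set $R\leftarrow R\cup(A\setminus A')$.
3. Call $\mathrm{Try}(B\cup R)$.

Two properties hold regardless of the random choices. First, until the last call of Improve, all flips take place inside $Z$. Second, the labels in $S$ are correct, since the rejection of $\mathrm{Try}(\{z\})$ implies $u(\{z\})<0$.

**Lemma 4.4** (Extracting an Example)**.** *Suppose that $\mathrm{Probe}(k,j,f)$ is called with $(k,f)$ ready and $D(Z)\le\alpha^2$. For every $E\subseteq\Lambda_j$, it adds a point of $E$ to $S$ with probability at least $(D(E)-\alpha^2)/32$.*

*Proof.* By Lemma 4.2, with probability at least $(D(E)-\alpha^2)/16$ the cell $Q$ is dominated by some $x\in E\setminus Z$. Fix such a cell. Then $x$ dominates $B$, and
$$D(B)\le D(Q)\le\tfrac32\,2^{-k}\le\alpha.$$
We show that $x$ is added with probability at least $1/2$.

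**Building the Reserves.** Call a round *lucky* if $\alpha^22^{-k}\le u_0(A)\le u_0(A')$, or if it begins with $D(Z)>4\alpha$. Given the past, the two tickets are independent and identically distributed. By Lemma 4.3 and symmetry, a round is lucky with conditional probability at least $\alpha^6/8$. Consider three bad events.

- Some call of Force has fewer than $3\alpha^{-2}$ lucky rounds. For each call, this number stochastically dominates a binomial variable of mean $K\alpha^6/8\ge32n\alpha^{-2}$. Chebyshev's inequality bounds the probability by $1/(8n)$ per call.
- The weights of the $2nK$ ticket cells sum to more than $\alpha$. Each has expected weight at most $2^{-k}$, so the probability is at most $2nK2^{-k}/\alpha\le1/8$.
- The sum of $D(A\cap A')$ over all rounds exceeds $2^{-k}$. Each term has expectation at most $4^{-k}$, so the probability is at most $nK2^{-k}\le1/8$.

With probability at least $5/8$ none of these occurs, and we assume so. Then $D(Z)\le4\alpha$ throughout, so every lucky round is of the first kind.

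**Paying for the Flip.** Consider one call of Force. The first call of a round has gain $u_0(A)$, and the second, if made, has gain $u_0(A')-u_0(A)$. In a lucky round both are accepted. Whenever both are accepted, $u_0(A)\ge-\sigma$, and $h$ again equals $h_0$ on $A\setminus A'$. Later rounds do not touch this set.

Thus $R$ is a disjoint union of such sets, it is disjoint from $B$, and $h=h_0$ on $R$. Since $u_0(A\setminus A')\ge u_0(A)-D(A\cap A')$, inequality (2) gives
$$u(R)\ge3\cdot2^{-k}-K\sigma-2^{-k}\ge\tfrac32\,2^{-k}\ge D(B).$$
Hence $u(B\cup R)\ge0$, and every call of Force flips $B$.

**Reading the Bits.** We have $D(x)/2>2^{-J-2}\ge\sigma$. So a call of Try on a subset of $B$ containing $x$ is accepted exactly when $h$ is wrong on $x$.

After step 1 of Probe, $h$ is correct on $x$. In iteration $i$, Force makes it wrong. If $x_i=1$, the next call corrects it and $\mathrm{Try}(B)$ is rejected. If $x_i=0$, the next call does not affect $x$, and $\mathrm{Try}(B)$ is accepted. In both cases $z_i=x_i$, and $h$ ends up correct on $x$. Therefore $z=x$, and step 3 adds it to $S$. ∎

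**Lemma 4.5** (Progress)**.** *If $\mathrm{err}(h_0)\ge\varepsilon$, then the last call of Improve has gain at least $\gamma=\alpha^22^{-k_0}$ with probability at least $p=\alpha^3/(8k_0)$.*

*Proof.* By (1) and $D(\Lambda_{\ge J+1})\le\alpha$, some layer $j^*\le J$ has $\mathrm{err}(h_0;\Lambda_{j^*})\ge16\alpha$.

Every cell in the main loop has density at most $2^{-k_0}$. Thus the loop ends with $D(Z)>\alpha^2$ with probability at most $M2^{-k_0}/\alpha^2\le1/8$. Some call of Occam fails with probability at most $1/8$.

Consider a stage $k$ that begins with $(k,f)$ ready, and let $f'\in H$ satisfy $\mathrm{err}(f';\Lambda_{\ge k})>8\alpha$. In some layer $j\in[k,J]$, the errors of $f'$ have weight at least $7\alpha/(J+1)\ge112\alpha^2$. By Lemma 4.4, each probe of that layer beginning with $D(Z)\le\alpha^2$ finds one of these errors with conditional probability at least $\alpha^2$. So the probability that $D(Z)$ stays at most $\alpha^2$, while some such $f'$ is consistent with $S$ at the end of some such stage, is at most
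$$(J+1)\,2^L(1-\alpha^2)^m\le1/8.$$

Consequently, with probability at least $1/2$, the loop ends with $D(Z)\le\alpha^2$, and every stage $k$ that begins with a ready pair ends with
$$\mathrm{err}(f;\Lambda_{\ge k})\le8\alpha. \tag{3}$$
We claim that in this event $(k,f)$ is ready after the loop for some $k<k_0$.

If $j^*<k_0$, take $k=j^*$ and use (a). Otherwise stage $j^*$ begins with a ready pair, by (a). For every $k\le j^*$ we have $\mathrm{err}(h_0;\Lambda_{\ge k})\ge16\alpha$, so (3) makes $(k-1,f)$ ready by (b). By induction, $(k_0-1,f)$ is ready after the loop.

Step 3 chooses the ready value of $k$ with probability at least $1/(2k_0)$. Its ticket avoids $Z$, so its gain is given by $u_0$, and Lemma 4.3 applies. ∎

**Theorem 4.6.** *The following are equivalent for a concept class.*

1. *It is PAC learnable.*
2. *It is evolvable over all distributions with unbounded precision.*
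3. *For some polynomial $P$, it is evolvable over all distributions with precision $2^{-n}/P(n,1/\varepsilon)$.*

*Proof.* **From Learning to Evolution.** Apply Lemma 3.2 to Improve, with $g$ large enough for $\lceil8/(p\gamma\varepsilon)\rceil$ complete runs. This $g$ is polynomial and does not depend on $\sigma$. We need (2) and $g\sigma\le\varepsilon$. Both hold with unbounded precision. Since $2^{-J}=\alpha2^{-n}$, they also hold with precision $2^{-n}/P$ for a suitable polynomial $P$.

Call a run successful if it begins with error below $\varepsilon$ or its last call has gain at least $\gamma$. By Lemma 4.5, each run is successful with conditional probability at least $p$. By comparison with a binomial variable and Chebyshev's inequality, more than $2/\gamma$ runs are successful with probability at least $1-\varepsilon$.

The increases in error sum to at most $g\sigma\le\varepsilon$, so the decreases sum to at most $2$. Hence one of the successful runs begins with error below $\varepsilon$, and the final error is below $2\varepsilon$. Including the failure probability of Lemma 3.2, the final performance exceeds $1-4\varepsilon$ with probability at least $1-2\varepsilon$. Now replace $\varepsilon$ by $\varepsilon/4$.

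**From Evolution to Learning.** Draw a sample, and run the evolution process from a fixed representation, with the empirical distribution of the sample as $D$. All performances can be computed exactly. With probability at least $1-\varepsilon$ the result has empirical error at most $\varepsilon$.

Its length is bounded by some $\ell=\mathrm{poly}(n,1/\varepsilon)$ that does not depend on the sample size. By Hoeffding's inequality and a union bound, $O((\ell+\log(1/\varepsilon))/\varepsilon^2)$ examples make the true and empirical errors of all such circuits differ by at most $\varepsilon$, with probability at least $1-\varepsilon$. ∎

## 5 Parities under Bounded Precision

We now show that the precision in Theorem 4.6 is optimal up to polynomial factors. The hard distribution is uniform on a random subset of the cube, and the randomness of this subset acts as Gaussian noise that hides the target. We use Zaitsev's theorem [17], in the form given by Berthet and Mason [3, inequality (1.1)].

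**Fact 5.1** (Gaussian Coupling)**.** *There are absolute constants $C_1,C_2>0$ with the following property. Let $Y$ be a sum of independent mean-zero random vectors in $\mathbb R^k$, each of Euclidean norm at most $b$. For every $d>0$, $Y$ can be coupled with a mean-zero Gaussian vector $Y'$ having the same covariance matrix, so that*
$$\Pr[\|Y-Y'\|_2>d]\le C_1k^2\exp\bigl(-C_2d/(k^2b)\bigr).$$

**Theorem 5.2.** *There is an absolute constant $C$ such that the following holds whenever $\tau=Ck^6n2^{-n}\le1$. Consider a randomized procedure, of unrestricted running time, that adaptively asks for the performances of $k$ hypotheses. There are a parity $c$, a distribution $D$, and a rule for answering with precision $\tau$ such that, with probability at least $0.9$, all $k$ hypotheses satisfy $|\mathrm{Perf}_D(h,c)|\le2\sqrt\tau$.*

*Proof.* For a sufficiently large absolute constant $C_3\ge1$, set
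$$\lambda=\frac1{5000k},\qquad \mu=\lambda2^n,\qquad d=C_3k^4n,\qquad s=200kd.$$
Choose $C$ so that $\tau=5s/\mu$. Then $\tau\le1$ implies $\mu\ge1000$ and $k\le2^n$.

Let $c$ be uniform among the $2^n$ parities. Let $\Xi\subseteq X$ contain each point independently with probability $\lambda$, and let $D$ be uniform on $\Xi$. With $W$ a standard Gaussian vector in $\mathbb R^X$ and $\kappa=\sqrt{\lambda(1-\lambda)}$, define
$$V=c\cdot\mathbf 1_\Xi,\qquad V'=\lambda c+\kappa W,\qquad V''=\kappa W.$$

In the first experiment, the query $h_j$ is answered by $y_j/\mu$, where $y_j$ is $\langle h_j,V\rangle=\sum_xh_j(x)V(x)$ plus independent noise uniform on $[-s,s]$. The second and third experiments use $V'$ and $V''$, respectively, with noise uniform on $[-s-d,s+d]$. We fix the coins of the procedure and compare the laws of $y=(y_1,\dots,y_k)$.

**First and Second Experiments.** Fix $c$. For $y\in\mathbb R^k$, let $G_y$ be the matrix whose rows are the queries asked when the answers are given by $y$. The two laws have densities
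$$\pi(y)=\frac{\Pr[\|G_yV-y\|_\infty\le s]}{(2s)^k},\qquad \pi'(y)=\frac{\Pr[\|G_yV'-y\|_\infty\le s+d]}{(2s+2d)^k}.$$
For fixed $y$, the vector $G_yV-\lambda G_yc$ is a sum of independent mean-zero vectors of norm at most $\sqrt k$, one for each point. The Gaussian vector $G_yV'$ has the same mean and covariance matrix as $G_yV$. By Fact 5.1,
$$\pi(y)\le(1+d/s)^k\pi'(y)+\eta(2s)^{-k},\qquad \eta=C_1k^2\exp(-C_2C_3k^{3/2}n).$$
The density $\pi$ vanishes outside $[-2^n-s,2^n+s]^k$. So, for large $C_3$, the total variation distance is at most
$$e^{1/200}-1+\eta\,2^{(n+1)k}\le0.01.$$

**Second and Third Experiments.** This step is a standard argument for adaptive Gaussian measurements (cf. [2]). Condition on the added noise. Choose orthonormal vectors $e_1,\dots,e_k$ adaptively, with $h_j\in\mathrm{span}(e_1,\dots,e_j)$. Let $\zeta_j$ be the inner product of $e_j$ with the hidden vector, divided by $\kappa$. Then $y$ is the same function of $\zeta$ in both experiments.

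Given its predecessors, $\zeta_j$ is normal with variance $1$. Its mean is $\lambda\langle e_j,c\rangle/\kappa$ in the second experiment and $0$ in the third. The Kullback–Leibler divergence of the third law of $\zeta$ from the second is therefore
$$\frac{\lambda}{2(1-\lambda)}\,\mathbf E\sum_j\langle e_j,c\rangle^2.$$
The expectation is taken in the third experiment, which does not involve $c$. By Parseval's identity, $\langle e,c\rangle^2$ has average $1$ over the parities for every unit vector $e$. So the average divergence is at most $\lambda k$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{\lambda k/2}=0.01$.

**Validity of the Answers.** In the third experiment, $|\langle h_j,V''\rangle|\le\sqrt\mu\,\|\zeta\|_2$ and $\mathbf E\|\zeta\|_2^2=k$. Hence, with probability at least $0.99$, every $|y_j|$ is at most $10\sqrt{k\mu}+2s$. In the first experiment this holds with probability at least $0.97$, and it implies $|\langle h_j,V\rangle|\le10\sqrt{k\mu}+3s$.

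By Chebyshev's inequality, $\bigl||\Xi|-\mu\bigr|\le10\sqrt\mu\le\mu/2$ with probability at least $0.99$. When both events hold, the true performances $P_j=\langle h_j,V\rangle/|\Xi|$ satisfy
$$|P_j|\le20\sqrt{k/\mu}+6s/\mu\le2\sqrt\tau,$$
and the answers satisfy
$$\Bigl|\frac{y_j}\mu-P_j\Bigr|\le\frac s\mu+\frac{10|P_j|}{\sqrt\mu}\le\frac{s+200\sqrt k+60s/\sqrt\mu}{\mu}\le\tau.$$
This happens with probability at least $0.96$, also after averaging over the coins. Fix $c$ and $\Xi$ for which the conditional probability is at least $0.96$. Finally, replace any answer that is not within $\tau$ by the true value. This changes nothing on the event just described. ∎

For constant $\varepsilon$, an evolution algorithm evaluates polynomially many hypotheses, including its final one. Together with Theorem 4.6 this gives the following.

**Corollary 5.3.** *Over all distributions, parities are evolvable with precision $2^{-n}/\mathrm{poly}(n,1/\varepsilon)$. They are not evolvable with precision $n^{\omega(1)}2^{-n}$, even for $\varepsilon=1/4$.*

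## 6 Exact Evolution under Product Distributions Using Correlation

From now on precision is unbounded. Product distributions have parameters $0<p_i<1$, so they have full support.

Call a class *query learnable* if a randomized polynomial-time algorithm outputs a circuit equal to the target with probability at least $2/3$, using membership queries and an oracle for satisfiability of circuits with $n$ inputs. The oracle gives no information about the target.

**Theorem 6.1.** *With correlation as fitness, the following are equivalent for a concept class.*

1. *It is exactly evolvable over all distributions of full support.*
2. *It is exactly evolvable over all product distributions.*
3. *It is query learnable.*

*Proof.* Clearly 1 implies 2.

**From 2 to 3.** Order the points by $\nu(x)=\sum_i2^{i-1}x_i$. The product distribution with $p_i/(1-p_i)=4^{-2^{i-1}}$ gives $x$ a weight proportional to $4^{-\nu(x)}$. Each point outweighs all later points together. Thus, of two different functions, the fitter is the one that is correct at the first point where they differ.

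With $n+1$ satisfiability queries we find this point or learn that there is none. One membership query then decides the comparison. So the whole evolution process, from a fixed initial representation and with $\varepsilon=1/4$, can be simulated.

**From 3 to 1.** We run the learner inside a flip program. To answer a membership query $x$, call $\mathrm{Try}(\{x\})$. Since $D(x)>0$, afterwards $h(x)=c(x)$.

To test a circuit for satisfiability, let $F$ be its set of satisfying assignments. Draw a cell $Q$ and call $\mathrm{Try}(F\cap Q)$ twice. Both calls are accepted exactly when $u(F\cap Q)=0$. This always happens if $F$ is empty, and never happens if $|F\cap Q|=1$.

If $F\ne\emptyset$, then one of the densities $\rho\in\{2^{-1},\dots,2^{-n-1}\}$ satisfies $1/4<\rho|F|\le1/2$. As in [16], for this density
$$\Pr[|F\cap Q|=1]\ge\rho|F|(1-\rho|F|)\ge1/8.$$
Repeating the test at every density, we answer all of the learner's queries correctly with probability at least $0.9$.

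When the learner outputs $f$, call $\mathrm{Try}(\{f\ne h\})$. A run thus ends with $h=c$ with probability at least $1/2$. The target is the unique function of maximum fitness, so it is never lost. Apply Lemma 3.2 with $O(\log(1/\varepsilon))$ runs, and with $\varepsilon/2$ in place of $\varepsilon$. ∎

## 7 Covariance in Place of Correlation

Let $\theta=\Pr_D[c=1]$, and suppose that $0<\theta<1$. Let $\bar D$ be obtained by rescaling $D$ on the positive points and on the negative points, so that each label has probability $1/2$. The function $c-\mathbf E[c]$ equals $2(1-\theta)$ on positive points and $-2\theta$ on negative points. Therefore
$$\mathbf{Cov}[h,c]=4\theta(1-\theta)\,\mathrm{Perf}_{\bar D}(h,c). \tag{4}$$
With unbounded precision, evolution under covariance and $D$ is thus the same process as evolution under correlation and $\bar D$.

**Corollary 7.1.** *With covariance as fitness, a class is evolvable over all distributions if and only if it is PAC learnable.*

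*Proof.* If $\theta\in\{0,1\}$, every hypothesis has optimal fitness. Otherwise (4) and Theorem 4.6 show that PAC learnable classes evolve.

Conversely, run the process on a sample, as in Theorem 4.6, with parameter $\varepsilon^2$. If one label has frequency below $\varepsilon$, output the other label as a constant. Otherwise $\theta(1-\theta)\ge\varepsilon/2$, and by (4) a successful run has error at most $\varepsilon/4$ under $\bar D$. As $D\le2\bar D$, its empirical error is at most $\varepsilon/2$. The rest of the argument is unchanged. ∎

For exact evolution the two fitness functions differ.

**Theorem 7.2.** *Consider a class with no constant functions. With covariance as fitness, it is exactly evolvable over all distributions of full support if and only if it is query learnable by an algorithm that is also given an arbitrary positive point and an arbitrary negative point.*

*Proof.* **From Learning to Evolution.** By (4) we may use correlation and $\bar D$, under which both constant functions have performance $0$. By the proof of Theorem 6.1, it suffices to find a point of each label.

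Let $\varphi$ be the function equal to $1$ only at $0^n$. Its performance is nonzero. Try to replace $h$ by $\varphi$, and then by $-\varphi$. Afterwards $h$ has positive performance. For $b\in\{-1,1\}$, flipping $B=h^{-1}(b)$ would give a constant function, so $u(B)<0$.

Split $B$ into $B_0$ and $B_1$ by the first coordinate, and call $\mathrm{Try}(B_0)$. Continue with $B_0$ if the call is rejected, and with $B_1$ otherwise. The set retained has negative gain, and $h$ still equals $b$ on it. After all $n$ coordinates we have a single point of negative gain, which has label $b$. The searches for the two labels take place in disjoint sets, fixed beforehand, so they do not interfere.

**From Evolution to Learning.** Let $x^+$ and $x^-$ be the given points. Give every other point the weight $D(x)=4^{-\nu(x)-2}$. These weights sum to at most $1/12$. Assign the remaining weight to $x^+$ and $x^-$ so that each label has probability $1/2$. Then $D$ has full support, and covariance equals correlation.

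To compare $h'$ with $h$, put $w=(h'-h)/2$, which takes values in $\{-1,0,1\}$. We need the sign of
$$\mathbf E[wc]=\frac{w(x^+)-w(x^-)}2+\sum_{c(x)=1}D(x)\bigl(w(x)-w(x^+)\bigr)-\sum_{c(x)=-1}D(x)\bigl(w(x)-w(x^-)\bigr).$$
The two sums contribute at most $1/6$ in absolute value. So the first term decides the sign if $w(x^+)\ne w(x^-)$.

Otherwise $\mathbf E[wc]=\sum_xD(x)c(x)(w(x)-w(x^+))$. If $w$ is constant, this is zero. If not, let $x$ be the first point with $w(x)\ne w(x^+)$. Its term has absolute value at least $D(x)$, while the later terms contribute at most $2D(x)/3$. We find $x$ by satisfiability queries and $c(x)$ by a membership query. Thus the evolution process can again be simulated. ∎

**Corollary 7.3.** *Nonconstant conjunctions of literals are exactly evolvable with covariance over all distributions of full support. With correlation they are not exactly evolvable over product distributions.*

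*Proof.* Given a positive point, membership queries at its $n$ neighbors determine the conjunction. Without such a point, identifying one of the $2^n$ conjunctions that have a single satisfying assignment takes $\Omega(2^n)$ membership queries, even with randomization. Apply Theorems 7.2 and 6.1. ∎

## 8 Further Remarks

The algorithms in this paper are general simulations, and they lack the simplicity of the swapping algorithm. Their representations also grow. The number of generations does not depend on the initial representation, but the final representation may be longer by an additive polynomial. We do not know whether Theorem 4.6 holds if a fixed length bound is imposed and the initial representation may already attain it.

Theorem 7.2 concerns all distributions of full support, and the distribution used in its second half need not be a product distribution. Characterizing exact evolvability with covariance over product distributions alone remains open.

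With $O(\log(n/\varepsilon))$ bits of precision, evolution is limited to correlational statistical query learning [6]. With $n+O(\log(n/\varepsilon))$ bits it has the power of PAC learning, and parities need essentially all of these bits. Every PAC learnable class therefore has a required precision in this range, and it would be interesting to find a combinatorial parameter that determines it.

## References

[1] Emmanuel Abbe, Pritish Kamath, Eran Malach, Colin Sandon, and Nathan Srebro. On the power of differentiable learning versus PAC and SQ learning. In *NeurIPS 2021*. arXiv:2108.04190.

[2] Ery Arias-Castro, Emmanuel J. Candès, and Mark A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 59(1):472–481, 2013.

[3] Philippe Berthet and David M. Mason. Revisiting two strong approximation results of Dudley and Philipp. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series 51, pages 155–172, 2006.

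[4] Dimitrios I. Diochnos and György Turán. On evolvability: The swapping algorithm, product distributions, and covariance. In *SAGA 2009*, pages 74–88.

[5] Carola Doerr and Johannes Lengler. Introducing elitist black-box models: When does elitist behavior weaken the performance of evolutionary algorithms? *Evolutionary Computation*, 25(4):587–606, 2017.

[6] Vitaly Feldman. Evolvability from learning algorithms. In *STOC 2008*, pages 619–628.

[7] Vitaly Feldman. Robustness of evolvability. In *COLT 2009*.

[8] Vitaly Feldman. Distribution-independent evolvability of linear threshold functions. In *COLT 2011*, pages 253–272.

[9] Vitaly Feldman. A complete characterization of statistical query learning with applications to evolvability. *J. Comput. Syst. Sci.*, 78(5):1444–1459, 2012.

[10] Hossein Jowhari, Mert Sağlam, and Gábor Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In *PODS 2011*.

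[11] Varun Kanade, Leslie G. Valiant, and Jennifer Wortman Vaughan. Evolution with drifting targets. In *COLT 2010*.

[12] Michael Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6):983–1006, 1998.

[13] Morteza Monemizadeh and David P. Woodruff. 1-pass relative-error $L_p$-sampling with applications. In *SODA 2010*.

[14] Robert E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.

[15] Leslie G. Valiant. Evolvability. *J. ACM*, 56(1), Article 3, 2009.

[16] Leslie G. Valiant and Vijay V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 47:85–93, 1986.

[17] Andrei Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, 74:535–566, 1987.
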